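# A canonical smoothing of maximal monotone mappings in finite dimensions, its stability under set-valued perturbations, and application to Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton-type methods that approximate the set-valued part of a generalized equation usually assume that good approximations exist. We construct them for every maximal monotone mapping $F$ on $\mathbb R^n$. For each $r>0$ there is a maximal monotone $\Phi_r$ whose Cayley transform has a $(1/r)$-Lipschitz derivative and lies within $r\sqrt n$ of that of $F$, in all Euclidean metrics at once. In the worst case this bound is optimal up to a factor $2$. The construction moves the graph of $F$ by mean curvature for the indefinite form $\langle x,y\rangle$. If the graph contains no null line of this form, then $\Phi_r$ is smooth and self-concordant. For such mappings the smoothing is nonexpansive for a natural measure of closeness, and the motion is the only one that is continuous for this measure. It extends the canonical barrier of a cone, with the same constants, to mappings without a potential. For $f$ strongly monotone with Lipschitz derivative, we deduce a globally convergent, fully linearized Newton scheme for $0\in f(x)+F(x)$. After an initial phase, it halves an error bound every $O(\sqrt n)$ linear systems. The cost of evaluating $\Phi_r$ is not counted.

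**Keywords** Generalized equation · Maximal monotone mapping · Newton's method · Set-valued perturbation · Self-concordance · Mean curvature flow

## 1 Introduction

Metric regularity and its stability under perturbations are the standard tools for analyzing Newton's method for a generalized equation

$$0\in f(x)+F(x), \tag{1}$$

where $f$ is smooth and $F$ is set-valued (see [5]). The classical method linearizes only $f$, so every step is again a generalized equation. Building on [9], Adly, Ngai and Nguyen [1] proposed to approximate $F$ as well, through the scheme

$$0\in f(x_k)+Df(x_k)(x_{k+1}-x_k)+H(x_k)(x_{k+1}-x_k)+F(x_k), \tag{2}$$

with positively homogeneous maps $H(x)$. Their analysis rests on stability theorems for set-valued perturbations. The maps $H(x)$ are assumed to be given, and to be derivatives of $F$ with finite outer norm. This excludes a normal cone mapping at a boundary point, and variational inequalities are left in [1] for future work. The semismooth\* Newton method [10, 20] covers many such problems, locally or semi-locally, under a differentiability assumption on the graph of $F$.

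One may therefore ask whether the set-valued part can always be approximated well enough for Newton's method. For normal cones, interior-point theory gives an answer. Nesterov and Nemirovskii [19] showed that every convex domain in $\mathbb R^n$ has a self-concordant barrier with parameter $O(n)$. Replacing the normal cone by multiples of the gradient of the barrier solves (1) in $O(\sqrt n\log(1/\varepsilon))$ steps when $f$ is affine and monotone; see [19, Chapter 7] and [22]. For cones, Hildebrand [11] and Fox [8] proved that a canonical barrier, defined by a Monge–Ampère equation, has parameter $n$.

A general maximal monotone mapping is not attached to any set or function. One can still reach an iteration count of order $\sqrt n$ indirectly, by placing a barrier on the epigraph of a convex representation of $F$ in dimension $2n+1$ (for such representations see [7, 12, 19]). The outcome depends on the representation and on the barrier.

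In this work we show that the mapping itself has a canonical smoothing. We let $F$ evolve by

$$\partial_tF_t=\sum_{i,j}(S^{-1})_{ij}\,\partial_i\partial_jF_t,\qquad S=\tfrac12\big(DF_t+DF_t^{T}\big),\qquad F_0=F, \tag{3}$$

and we put $\Phi_r=F_{r^2/2}$. Suppose that $F$ is maximal monotone on $\mathbb R^n$ and *nondegenerate*, meaning that its graph contains no line with a direction $(a,b)$ such that $\langle a,b\rangle=0$. We prove the following.

- Equation (3) has a solution for all $t>0$. The mapping $\Phi_r$ is single-valued, smooth and self-concordant, and it lies within $r\sqrt n$ of $F$ for an invariant distance $\sigma$. The constants are exactly those of the logarithmic barrier of the orthant (Theorem 1). The approximation estimates also hold for degenerate $F$.
- Two $\sigma$-continuous solutions never move apart. Hence the smoothing is unique in this class, and it commutes with inversion, linear changes of variables and products (Theorem 2 and Corollary 1).
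- Replace $F$ and $H$ in (2) by $\Phi_r$ and $D\Phi_r$, and add a homotopy in the right-hand side. If $f$ is strongly monotone with Lipschitz derivative, the resulting scheme converges globally, with a final linear rate that depends only on $n$ (Theorem 3 and Corollary 2). Degenerate mappings reduce to this case.

No differentiability of $F$ is assumed. As with the universal barrier, we make no claim that $\Phi_r$ is cheap to evaluate in general.

Monotone graphs are spacelike, in a weak sense, for the form $\langle x,y\rangle$. This goes back to Minty [18]; see also [13]. Equation (3) is mean curvature flow for that form. The flow of smooth spacelike graphs was studied by Ecker [6], Li and Salavessa [16], and Lambert and Lotay [15], and we use their maximum principle technique. In [15] one finds long-time existence for smooth entire graphs, and a bound of order $\sqrt{n/t}$ for the whole second fundamental form. Newton's method needs a dimension-free bound in each normal direction, and initial graphs with corners and null pieces. We supply these, together with the stability theorem. The two-point argument in the proof of the latter is related to uniqueness proofs for maximal surfaces, such as the one in [4]. The path-following strategy is that of [19].

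The paper is arranged as follows. Section 2 constructs the smoothing and proves its stability. Section 3 treats the Newton-type algorithm. Section 4 gives examples, including the sharpness of the estimates.

## 2 The Smoothing and Its Stability

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. On $Z=\mathbb R^n\times\mathbb R^n$ consider the quadratic form $Q(x,y)=\langle x,y\rangle$, and denote its symmetric bilinear form by $p\cdot p'$. A mapping $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is monotone if $Q(p-p')\geqslant0$ for all $p,p'$ in its graph $\mathrm{Gr}(F)$. By maximality, a point $p$ belongs to the graph of a maximal monotone $F$ as soon as $Q(p-p')\geqslant0$ for all $p'\in\mathrm{Gr}(F)$.

A *frame* is a linear isomorphism $p\mapsto(p_+,p_-)$ of $Z$ such that

$$Q(p)=\|p_+\|^2-\|p_-\|^2 .$$

The standard frame is $p_\pm=(x\pm y)/2$. Every change of Euclidean metric gives another one, namely $p_\pm=(Bx\pm B^{-T}y)/2$ with $B$ invertible. By Minty's theorem [18], $F$ is maximal monotone if and only if, in one frame and then in all frames,

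$$\mathrm{Gr}(F)=\{p: p_-=R_F(p_+)\}$$

for a nonexpansive map $R_F:\mathbb R^n\to\mathbb R^n$. We call $R_F$ the *Cayley transform* of $F$ in that frame.

The closeness of two maximal monotone mappings is measured by

$$\sigma(F,G)=\sup_{\text{frames}}\ \sup_{z\in\mathbb R^n}\|R_F(z)-R_G(z)\| .$$

This is a metric with values in $[0,+\infty]$, and

$$\sigma(F,G)^2=\sup\{-Q(p-p'):\ p\in\mathrm{Gr}(F),\ p'\in\mathrm{Gr}(G)\}. \tag{4}$$

Indeed, if $p_+=p'_+$ then $-Q(p-p')=\|p_--p'_-\|^2$. Conversely, if $Q(p-p')<0$ then $p_+=p'_+$ in some frame. Thus $\sigma^2$ is an unweighted form of Vladimirov's pseudo-distance [23], and $\sigma(F,G)^2\leqslant\varepsilon$ says that $G$ lies in the $\varepsilon$-enlargement of $F$ [3].

An $n$-dimensional subspace $T\subset Z$ is *spacelike* if $Q$ is positive definite on it. Then $Q$ is negative definite on its $Q$-orthogonal complement, so there is an *adapted* frame in which $T=\{p_-=0\}$. A smooth $n$-dimensional submanifold is spacelike if its tangent spaces are. For such a submanifold, $h_{ij}$ denotes the normal-valued second fundamental form in an orthonormal tangent basis, and $\mathcal H=\sum_ih_{ii}$ is the mean curvature vector. For a normal vector $\nu$ we put $A^\nu=(-h_{ij}\cdot\nu)_{ij}$. A normal is a *unit* normal if $Q(\nu)=-1$.

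**Definition 1** A *flow* is a family $(F_t)_{t\geqslant0}$ of maximal monotone mappings with two properties.

(a) The map $t\mapsto F_t$ is continuous on $[0,\infty)$ for $\sigma$.

(b) For $t>0$ the graphs $M_t=\mathrm{Gr}(F_t)$ form a smooth family of spacelike submanifolds with normal velocity $\mathcal H$.

For a parametrization $X$ with induced metric $g$, the vector $\mathcal H$ is the normal part of $\sum g^{ij}\partial_i\partial_jX$. Hence (b) says that, in any frame, the Cayley transforms $u(\cdot,t)$ are smooth, satisfy $\|Du\|<1$, and solve

$$\partial_tu=\sum_{i,j}g^{ij}\partial_i\partial_ju,\qquad g=I-Du^TDu . \tag{5}$$

In the coordinates $(x,y)$ the same condition reads (3).

We now state the main results of this section.

**Theorem 1 (smoothing)** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone. There are maximal monotone mappings $F_t$, $t\geqslant0$, with $F_0=F$, such that $\Phi_r:=F_{r^2/2}$ has the following properties.*

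(i) *$\sigma(\Phi_r,\Phi_s)\leqslant\sqrt n\,|r-s|$ for all $r,s\geqslant0$.*

(ii) *For $r>0$ and in every frame, the Cayley transform of $\Phi_r$ is differentiable, and its derivative is $(1/r)$-Lipschitz.*

*If $F$ is nondegenerate, then in addition:*

(iii) *$(F_t)$ is a flow. For $r>0$, the mapping $\Phi_r$ is single-valued and $C^\infty$ on its domain, which is open. The symmetric part $S$ of $D\Phi_r(x)$ is positive definite, and*

$$\big\|S^{-1/2}\,D^2\langle\Phi_r,k\rangle(x)\,S^{-1/2}\big\|_{\mathrm F}\leqslant\frac2r\,\langle Sk,k\rangle^{1/2}\qquad\text{for all }k\in\mathbb R^n. \tag{6}$$

With the operator norm on the left, (6) is self-concordance of a monotone operator as in [19, Chapter 7]. The Frobenius norm corresponds to the strong self-concordance of [14]. In one fixed frame, estimates like (i) and (ii) follow by convolution. The point of the theorem is that one mapping satisfies them in all frames.

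Two lemmas are needed for the proof.

**Lemma 1** *Let $M$ be the graph of a maximal monotone mapping with property* (ii) *for some $r>0$. Suppose that the tangent space $T$ at $p\in M$ is spacelike, and let $v\in T$ satisfy $Q(v)\leqslant r^2/4$. Then*

$$Q(p+v-m)\geqslant-r^2/4\qquad\text{for all }m\in M .$$

*Proof* Translate $p$ to $0$ and use a frame adapted to $T$. The Cayley transform $u$ satisfies $u(0)=0$ and $Du(0)=0$, so $\|u(z)\|\leqslant\|z\|^2/(2r)$. For $m=(z,u(z))$ we have

$$Q(v-m)=\|z-v_+\|^2-\|u(z)\|^2,\qquad\|v_+\|\leqslant r/2 .$$

If $\|z\|\leqslant r$, then $\|u(z)\|\leqslant r/2$. If $\|z\|\geqslant r$, nonexpansiveness gives $\|u(z)\|\leqslant r/2+(\|z\|-r)\leqslant\|z-v_+\|$. The claim follows in both cases. □

**Lemma 2** *Let $R:\mathbb R^n\to\mathbb R^n$ be smooth and periodic in each variable, with $\|DR\|<1$. Then* (5) *has a smooth periodic solution on $\mathbb R^n\times[0,\infty)$ with $u(\cdot,0)=R$ and $\|Du\|<1$. Its graphs have properties* (i) *and* (ii), *and*

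$$\|A^\nu\|_{\mathrm F}^2\leqslant\frac1{2t}\qquad\text{for every unit normal }\nu\text{ of }M_t. \tag{7}$$

*Proof* System (5) is quasilinear and parabolic on a torus. It has a unique smooth solution with $\|Du\|<1$ on a maximal interval $[0,t^*)$; see [21, Chapter 15]. We divide the argument into four steps. In the first two, we reparametrize by diffeomorphisms of the torus so that $\partial_tX=\mathcal H=\Delta X$.

**Step 1: Uniform parabolicity.** Let $\varphi$ be one of the coordinates $z_i$. Then $\partial_t\varphi=\Delta\varphi$, and $d\varphi$ is periodic. Bochner's formula gives

$$(\partial_t-\Delta)|\nabla\varphi|^2=-2|\nabla^2\varphi|^2-(\partial_tg+2\,\mathrm{Ric})(\nabla\varphi,\nabla\varphi).$$

We have $\partial_tg_{ij}=-2\mathcal H\cdot h_{ij}$, and the Gauss equation gives $\mathrm{Ric}_{ij}=\mathcal H\cdot h_{ij}-\sum_kh_{ik}\cdot h_{kj}$. Therefore

$$(\partial_tg+2\,\mathrm{Ric})_{ij}=-2\sum_kh_{ik}\cdot h_{kj}.$$

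This matrix is positive semidefinite, because $Q$ is negative on normal vectors. By the maximum principle, $\operatorname{tr}(I-Du^TDu)^{-1}=\sum_i|\nabla z_i|^2$ never exceeds its initial maximum. So (5) is uniformly parabolic on $[0,t^*)$.

**Step 2: The curvature estimate.** In evolving orthonormal bases, the second fundamental form of a mean curvature flow in a flat space satisfies

$$(\nabla_t-\Delta)h_{ij}=\sum_{k,l}\Big[(h_{ij}\cdot h_{kl})h_{kl}+(h_{il}\cdot h_{lk})h_{kj}+(h_{jl}\cdot h_{lk})h_{ki}-2(h_{ik}\cdot h_{jl})h_{kl}\Big].$$

See [2]. The derivation uses only the equations of Gauss, Codazzi and Ricci, so it holds for spacelike submanifolds in any signature (cf. [15, 16]). Take orthonormal normals $\nu_1,\dots,\nu_n$ and put $A_\alpha=A^{\nu_\alpha}$. Since $\nu_\alpha\cdot\nu_\beta=-\delta_{\alpha\beta}$, the $\nu_\alpha$-component of the right-hand side is

$$-\sum_\beta\operatorname{tr}(A_\alpha A_\beta)A_\beta-\sum_\beta\big(A_\beta^2A_\alpha+A_\alpha A_\beta^2-2A_\beta A_\alpha A_\beta\big).$$

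Its Frobenius product with $A_\alpha$, without summation in $\alpha$, equals

$$-\sum_\beta\big(\operatorname{tr}A_\alpha A_\beta\big)^2-\sum_\beta\|A_\alpha A_\beta-A_\beta A_\alpha\|_{\mathrm F}^2\ \leqslant\ -\|A_\alpha\|_{\mathrm F}^4 . \tag{8}$$

Fix $t_1<t^*$. By compactness, $t\|A^\nu\|_{\mathrm F}^2$ attains a maximum over all $t\in[0,t_1]$, all points and all unit normals. Suppose that this maximum is positive. Extend the maximizing $\nu$ by normal parallel transport, first along radial geodesics and then in time. We obtain a unit normal field with $\nabla\nu=0$, $\Delta\nu=0$ and $\nabla_t\nu=0$ at the maximum point. By (8), the function $\Theta=\|A^\nu\|_{\mathrm F}^2$ satisfies there

$$0\leqslant(\partial_t-\Delta)(t\Theta)\leqslant\Theta-2t\Theta^2 .$$

This proves (7) on $(0,t^*)$.

**Step 3: Estimates in an arbitrary frame.** Fix any frame, and let $\tilde u(\cdot,t)$ be the Cayley transform of $M_t$ in it. This map is smooth, since the tangent spaces are spacelike. For a unit vector $\eta\in\mathbb R^n$, the vector $\nu=(D\tilde u^T\eta,\eta)$ is normal, and $0<-Q(\nu)\leqslant1$. For $a\in\mathbb R^n$, the tangent vector $v=(a,D\tilde u\,a)$ has $Q(v)\leqslant\|a\|^2$. By (7),

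$$|\langle D^2\tilde u[a,a],\eta\rangle|=|h(v,v)\cdot\nu|\leqslant\frac{\|a\|^2}{\sqrt{2t}},\qquad|\langle\partial_t\tilde u,\eta\rangle|=|\operatorname{tr}A^\nu|\leqslant\sqrt{\frac n{2t}} .$$

The first inequality gives (ii). The second gives (i) after integration in $t$.

**Step 4: Continuation.** Suppose that $t^*<\infty$. By Step 3, $D^2u$ and $\partial_tu$ are bounded on $[t^*/2,t^*)$. By interpolation, $Du$ is then Lipschitz in $z$ and $\frac12$-Hölder in $t$. In view of Step 1, each component of $u$ solves a scalar, linear, uniformly parabolic equation with Hölder coefficients. Repeated use of the interior Schauder estimates [17] bounds all derivatives of $u$ near $t^*$. The solution therefore extends beyond $t^*$, which is a contradiction. □

We can now prove the theorem.

*Proof of Theorem 1* We proceed in three steps.

**Step 1: Construction.** Work in the standard frame. Let $\pi_k$ act on each coordinate as the $4k$-periodic zigzag function with slopes $\pm1$ that is the identity on $[-k,k]$. Mollify $(1-1/k)R_F\circ\pi_k$ at scale $1/k$. The resulting maps $R^k$ satisfy the hypotheses of Lemma 2 and converge to $R_F$ locally uniformly.

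The corresponding solutions $u^k$ are nonexpansive in $z$ and satisfy (i). Hence a subsequence converges locally uniformly on $\mathbb R^n\times[0,\infty)$ to some $u$. Let $F_t$ be the mapping with Cayley transform $u(\cdot,t)$. Every point of $M_t$ is a limit of points of the approximating graphs $M_t^k$. Since Cayley transforms are nonexpansive, they converge in every frame. So (i) and (ii) pass to the limit.

**Step 2: The limit is spacelike.** Assume that $F$ is nondegenerate. By interpolation, $Du^k\to Du$ locally uniformly on $\mathbb R^n\times(0,\infty)$. Suppose that $\|Du(z,t)\|=1$ for some $z$ and some $t=r^2/2>0$. Then $M_t$ has, at some point $p$, a tangent vector $v\neq0$ with $Q(v)=0$. Choose $p_k\in M^k_t$ and tangent vectors $v_k$ at $p_k$ with $p_k\to p$ and $v_k\to v$.

For each fixed $s\in\mathbb R$, Lemma 1 applies to $sv_k$ when $k$ is large. In the limit,

$$Q(p-m)+2s\,v\cdot(p-m)=Q(p+sv-m)\geqslant-r^2/4\qquad(m\in M_t,\ s\in\mathbb R).$$

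Hence $v\cdot(p-m)=0$ for all $m\in M_t$, and maximality gives $p+\mathbb Rv\subset M_t$. By (i) and (4), we then have $Q(p+sv-m)\geqslant-nr^2$ for all $s$ and all $m\in\mathrm{Gr}(F)$. So $v\cdot(p-m)=0$ for these $m$ too. Thus $v$ is $Q$-orthogonal to all differences of points of $\mathrm{Gr}(F)$. By maximality, $\mathrm{Gr}(F)$ contains a line with direction $v$, contrary to the assumption.

**Step 3: Smoothness and self-concordance.** By Step 2, the equations for $u^k$ are uniformly parabolic on each compact subset of $\mathbb R^n\times(0,\infty)$ for large $k$. Their coefficients are uniformly Hölder there. The Schauder estimates give $u^k\to u$ in $C^\infty_{\rm loc}$. Hence $(F_t)$ is a flow and satisfies (7).

A spacelike subspace contains no vector $(0,y)\neq0$. So the projection $(x,y)\mapsto x$ is a local diffeomorphism on $M_t$. Its fibers are discrete, and they are convex because $F_t$ is maximal monotone. Thus $\Phi_r$ is single-valued and smooth on an open set.

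In the parametrization $x\mapsto(x,\Phi_r(x))$ the induced metric is $S$, which is therefore positive definite. The vector $\nu=(k,-D\Phi_r(x)^Tk)$ is normal, with

$$-Q(\nu)=\langle Sk,k\rangle,\qquad A^\nu=-\tfrac12S^{-1/2}D^2\langle\Phi_r,k\rangle(x)\,S^{-1/2}.$$

Inequality (6) now follows from (7). □

The next result says that a set-valued perturbation of $F$ is never amplified by the smoothing.

**Theorem 2 (stability under set-valued perturbations)** *Any two flows $(F_t)$ and $(G_t)$ satisfy*

$$\sigma(F_t,G_t)\leqslant\sigma(F_0,G_0)\qquad\text{for all }t\geqslant0 .$$

*In particular, exactly one flow starts from each nondegenerate maximal monotone mapping.*

*Proof* We may assume that $\sigma(F_0,G_0)<\infty$. By Definition 1(a), $d(t)=\sigma(F_t,G_t)^2$ is then finite and continuous on $[0,\infty)$. It suffices to show that $d$ is nonincreasing near each $t_1>0$. Write $M_t$ and $N_t$ for the two graphs.

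**Step 1: A coercive function.** Let $u$ be the Cayley transform of $(F_t)$ in the standard frame, and let $q=(0,u(0,t_1))$ in that frame. Since $\|Du\|<1$, there are $\delta\in(0,1)$ and a compact interval $I\subset(0,\infty)$ around $t_1$ such that

$$\|u(z,t)-q_-\|\leqslant1-\delta\qquad\text{for }\|z\|=1,\ t\in I .$$

Nonexpansiveness gives $\|u(z,t)-q_-\|\leqslant\|z\|-\delta$ for $\|z\|\geqslant1$. Hence

$$Q(p-q)\geqslant\delta\|p_+\|\qquad\text{for }p\in M_t,\ \|p_+\|\geqslant1,\ t\in I .$$

After shrinking $I$ and $\delta$, the same holds for $N_t$ with some point $q'$.

Take $s<s'$ in $I$ and $\varepsilon>0$. For $t\in[s,s']$, $p\in M_t$ and $p'\in N_t$, set

$$\Psi=-Q(p-p')-\varepsilon\big[Q(p-q)+Q(p'-q')+5n(t-s)\big].$$

The first term is bounded above by (4), so $\Psi$ attains its maximum.

**Step 2: The maximum is attained at $t=s$.** Suppose it is attained at $(p,p',t)$ with $t>s$. In a frame adapted to the tangent space of $M_t$ at $p$, the tangent space of $N_t$ at $p'$ is the graph of a matrix $C$ with $\|C\|<1$. Let $a_1,\dots,a_n$ be orthonormal eigenvectors of $C^TC$. Then

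$$e_i=(a_i,0),\qquad e_i'=\frac{(a_i,Ca_i)}{\sqrt{1-\|Ca_i\|^2}}$$

are orthonormal bases of the two tangent spaces. They satisfy $e_i\cdot e_i'\geqslant1$, that is, $Q(e_i-e_i')\leqslant0$.

Let $\mathcal H$ and $\mathcal H'$ be the mean curvature vectors at $p$ and $p'$, and put

$$\beta=-2(p-p')\cdot(\mathcal H-\mathcal H')-2\varepsilon\big[(p-q)\cdot\mathcal H+(p'-q')\cdot\mathcal H'\big].$$

Move $p$ and $p'$ simultaneously along the geodesics with initial velocities $e_i$ and $e_i'$. The second derivative of $\Psi$ is nonpositive. Summing over $i$, we get

$$\beta-2\sum_iQ(e_i-e_i')-4n\varepsilon\leqslant0,$$

and so $\beta\leqslant4n\varepsilon$. Next move $p$ and $p'$ in time, with velocities $\mathcal H$ and $\mathcal H'$. Since $t>s$, the time derivative $\beta-5n\varepsilon$ of $\Psi$ is nonnegative. These two inequalities contradict each other.

Consequently $\Psi\leqslant d(s)+c\,\varepsilon$, with $c$ independent of $\varepsilon$. Fixing $p\in M_{s'}$ and $p'\in N_{s'}$ and letting $\varepsilon\to0$, we obtain $d(s')\leqslant d(s)$. □

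**Corollary 1** *Let $F$ and $G$ be nondegenerate and maximal monotone, and let $s,t\geqslant0$. Then*

$$(F_s)_t=F_{s+t},\qquad(F^{-1})_t=(F_t)^{-1},\qquad(F\times G)_t=F_t\times G_t .$$

*Moreover, $(B^TFB+J)_t=B^TF_tB+J$ for every invertible matrix $B$ and every skew-symmetric matrix $J$.*

*Proof* Time shifts of flows are flows. So are products, since $\sigma^2$ is additive on products by (4). Linear isometries of $Q$ also carry flows to flows, and $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(B^{-1}x,\,B^Ty+JB^{-1}x)$ are such isometries. Each identity follows from uniqueness. □

## 3 Convergence of the Newton-Type Algorithm Using the Smoothing

In this section $F$ is maximal monotone and nondegenerate, and $f:\mathbb R^n\to\mathbb R^n$ is of class $C^1$. We assume that, for some $\mu>0$ and $L\geqslant0$ and all $x,x'$,

$$\langle f(x)-f(x'),x-x'\rangle\geqslant\mu\|x-x'\|^2,\qquad\|Df(x)-Df(x')\|\leqslant L\|x-x'\| . \tag{9}$$

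The sum of a continuous strongly monotone map and a maximal monotone mapping has exactly one zero. In particular, (1) has a unique solution $x^*$.

Given parameters $r_k>0$ and $v_k\in\mathbb R^n$, put $H_k=D\Phi_{r_k}(x_k)$. We consider the following version of (2):

$$v_k=f(x_k)+Df(x_k)(x_{k+1}-x_k)+H_k(x_{k+1}-x_k)+\Phi_{r_k}(x_k). \tag{10}$$

Each step is one $n\times n$ linear system, whose matrix has a positive definite symmetric part.

**Theorem 3 (global analysis)** *Let $F$ be maximal monotone and nondegenerate, and let $f$ satisfy* (9). *Take any $x_0\in\operatorname{dom}\Phi_{r_0}$ and put $v_0=f(x_0)+\Phi_{r_0}(x_0)$. Suppose that, for all $k$,*

$$|r_{k+1}-r_k|\leqslant\frac{r_k}{100\sqrt n},\qquad\|v_{k+1}-v_k\|\leqslant\frac{\sqrt\mu\,r_k}{30},\qquad Lr_k\leqslant5\mu^{3/2}. \tag{11}$$

*Then $x_k\in\operatorname{dom}\Phi_{r_k}$ for all $k$, so that* (10) *is well defined, and*

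$$\|x_{k+1}-x^*\|\leqslant2r_k\sqrt{\frac n\mu}+\frac{\|v_k\|}\mu . \tag{12}$$

The proof rests on the next lemma. At each step we use the frame adapted to the current tangent space, which Theorem 1 allows.

**Lemma 3** *Let $r>0$ and $|r'-r|\leqslant r/(100\sqrt n)$. Let $x\in\operatorname{dom}\Phi_r$ and $H=D\Phi_r(x)$, and let $d$ satisfy $\langle Hd,d\rangle^{1/2}\leqslant r/10$. Put $x'=x+d$ and $y=\Phi_r(x)+Hd$. Then $x'\in\operatorname{dom}\Phi_{r'}$.*

*Further, let $g$ be continuous and $\mu$-strongly monotone, with $\|g(x')+y\|\leqslant\sqrt\mu\,r/15$. Put $H'=D\Phi_{r'}(x')$, and let $d'$ solve*

$$g(x'+d')+\Phi_{r'}(x')+H'd'=0. \tag{13}$$

*Then $\langle H'd',d'\rangle^{1/2}\leqslant r'/10$ and $\sqrt\mu\,\|d'\|\leqslant r'/9$.*

*Proof* Translate $(x,\Phi_r(x))$ to the origin and use a frame adapted to the tangent space there. The point $w=(x',y)$ has coordinates $(a,0)$ with $\|a\|\leqslant r/10$. Let $U$ be the Cayley transform of $\Phi_{r'}$ in these coordinates. By Theorem 1,

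$$\|U(z)\|\leqslant\frac{\|z\|^2}{2r}+\frac r{100},$$

and $DU$ is $(1/r')$-Lipschitz, where $r'\geqslant0.99\,r$. Taylor's formula at two opposite points of norm $r/10$ gives

$$\frac r5\|DU(0)\|\leqslant\frac{3r}{100}+\frac r{99}.$$

Consequently,

$$\|U(z)\|\leqslant\frac r{50},\qquad\|DU(z)\|\leqslant\frac13\qquad\text{for }\|z\|\leqslant\frac r8 .$$

The form $Q$ vanishes on the subspace $\{x=0\}$ of $Z$. In our frame this subspace is therefore $\{(O\eta,\eta):\eta\in\mathbb R^n\}$ for an orthogonal matrix $O$. The map $z\mapsto a+OU(z)$ is a contraction of the ball $\|z\|\leqslant r/8$ into itself. Let $z$ be its fixed point, and put $\eta=U(z)$ and $C=DU(z)$. The point $p'=(z,\eta)$ lies in $\mathrm{Gr}(\Phi_{r'})$, and $p'-w=(O\eta,\eta)$. Thus $p'$ and $w$ have the same $x$-component. This proves that $x'\in\operatorname{dom}\Phi_{r'}$.

Put $e=g(x')+y$, and let $\tilde d$ solve (13) with $g-e$ in place of $g$. The points $w$ and $\tilde w=(x'+\tilde d,\ \Phi_{r'}(x')+H'\tilde d)$ both lie on the graph of $e-g$. Hence $Q(\tilde w-w)\leqslant-\mu\|\tilde d\|^2$. In our frame, the tangent vector $\tilde w-p'$ has the form $(b,Cb)$, so

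$$\|O\eta+b\|^2+\mu\|\tilde d\|^2\leqslant\|\eta+Cb\|^2 .$$

It follows that $\|b\|-\|\eta\|\leqslant\|\eta\|+\|b\|/3$, that is, $\|b\|\leqslant3\|\eta\|$. Therefore

$$\langle H'\tilde d,\tilde d\rangle^{1/2}\leqslant\|b\|\leqslant\frac{3r}{50},\qquad\sqrt\mu\,\|\tilde d\|\leqslant2\|\eta\|\leqslant\frac r{25}.$$

Finally, let $\delta=d'-\tilde d$. Subtracting the two equations gives $\mu\|\delta\|^2+\langle H'\delta,\delta\rangle\leqslant\|e\|\|\delta\|$. Thus

$$\langle H'\delta,\delta\rangle^{1/2}\leqslant\frac{\|e\|}{2\sqrt\mu}\leqslant\frac r{30},\qquad\sqrt\mu\,\|\delta\|\leqslant\frac r{15}.$$

Since $\frac3{50}+\frac1{30}<0.099$ and $\frac1{25}+\frac1{15}<0.11$, the triangle inequality completes the proof. □

*Proof of Theorem 3* Write $d_k=x_{k+1}-x_k$ and

$$f_k=f(x_k)+Df(x_k)(\cdot-x_k)-v_k,\qquad e_k=f(x_{k+1})-f(x_k)-Df(x_k)d_k .$$

Each $f_k$ is $\mu$-strongly monotone.

**Step 1: Construction of the sequence.** We show by induction that

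$$x_k\in\operatorname{dom}\Phi_{r_k},\qquad\langle H_kd_k,d_k\rangle^{1/2}\leqslant\frac{r_k}{10},\qquad\sqrt\mu\,\|d_k\|\leqslant\frac{r_k}9 . \tag{14}$$

This holds for $k=0$, because $d_0=0$. If it holds for $k$, then (9) and (11) give

$$\|e_k\|\leqslant\frac{Lr_k^2}{162\,\mu}\leqslant\frac{\sqrt\mu\,r_k}{30}. \tag{15}$$

By (10), the vector $y=\Phi_{r_k}(x_k)+H_kd_k$ equals $-f_k(x_{k+1})$. Hence

$$\|f_{k+1}(x_{k+1})+y\|=\|e_k+v_k-v_{k+1}\|\leqslant\frac{\sqrt\mu\,r_k}{15}.$$

Lemma 3 with $g=f_{k+1}$ yields (14) for $k+1$.

**Step 2: The error bound.** Put $\tilde f=f-e_k-v_k$, so that $\tilde f(x_{k+1})=f_k(x_{k+1})$. Let $\xi$ and $\xi'$ be the zeros of $\tilde f+\Phi_{r_k}$ and $\tilde f+F$, respectively. We have

$$\big(x_{k+1},-\tilde f(x_{k+1})\big)=\big(x_k,\Phi_{r_k}(x_k)\big)+(d_k,H_kd_k).$$

By (14), Lemma 1 applies with $m=(\xi,-\tilde f(\xi))$. Together with strong monotonicity, it gives $\mu\|x_{k+1}-\xi\|^2\leqslant r_k^2/4$. In the same way, Theorem 1(i) and (4) give $\mu\|\xi-\xi'\|^2\leqslant nr_k^2$. Lastly, $\mu\|\xi'-x^*\|\leqslant\|e_k\|+\|v_k\|$. Adding the three distances and using (15), we obtain (12). □

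**Corollary 2 (number of linear systems)** *Let $F$, $f$, $x_0$ and $v_0$ be as in Theorem 3, with $Lr_0\leqslant5\mu^{3/2}$. Put $\rho=r_0+30\|v_0\|/\sqrt\mu$. For every $\varepsilon>0$, the parameters can be chosen so that* (10) *reaches a point within $\varepsilon$ of $x^*$ after at most*

$$4+\frac{6L\|v_0\|}{\mu^2}+101\sqrt n\left(\log\frac\rho{r_0}+\log^+\frac{2\rho\sqrt n}{\varepsilon\sqrt\mu}\right)$$

*steps. For affine $f$ the second term vanishes, and the data enter only through logarithms.*

*Proof* Let $\bar r=\max\{r_0,\min\{30\|v_0\|/\sqrt\mu,\ 5\mu^{3/2}/L\}\}\leqslant\rho$, with $1/0=+\infty$. We use three phases, each with the largest steps allowed by (11).

First keep $v_k=v_0$ and raise $r_k$ to $\bar r$. This takes at most $1+101\sqrt n\log(\bar r/r_0)$ steps. Next keep $r_k=\bar r$ and move $v_k$ along a segment to $0$. This takes at most $1+6L\|v_0\|/\mu^2$ steps. Then keep $v_k=0$ and lower $r_k$ until $2r_k\sqrt{n/\mu}\leqslant\varepsilon$. This takes at most $1+100\sqrt n\log^+\big(2\bar r\sqrt n/(\varepsilon\sqrt\mu)\big)$ steps. By (12), one more step gives the required point. □

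**Remark 1** A degenerate $F$ can be reduced to the case above. Write the affine hull of $\operatorname{dom}F$ as $x^0+E$. By maximality, $F(x)+E^\perp=F(x)$. So we may restrict (1) to $x^0+E$ and project it onto $E$, and thus assume that $\operatorname{dom}F$ lies in no hyperplane.

Now replace $f$ by $f-\frac\mu2I$ and $F$ by $F+\frac\mu2I$. Suppose that the new graph contains a line with direction $(a,b)$, where $\langle a,b\rangle=0$. Strong monotonicity gives $a=0$. Monotonicity then forces $b$ to be orthogonal to $\operatorname{dom}F-\operatorname{dom}F$, so $b=0$. Hence the new mapping is nondegenerate, and Theorem 3 applies with $\mu/2$.

**Remark 2** Let $f$ be affine and merely monotone. Suppose that the solution set $\Sigma$ of (1) contains a point of norm at most $D>0$, and that $f+F$ is metrically subregular in the sense that

$$d(x,\Sigma)\leqslant\tau\,d\big(0,f(x)+F(x)\big)\qquad\text{for }\|x\|\leqslant D .$$

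By monotonicity, the zero $x_\mu$ of $f+\mu I+F$ satisfies $\|x_\mu\|\leqslant D$, so $d(x_\mu,\Sigma)\leqslant\tau\mu D$. Corollary 2 with $\mu=\varepsilon/(\tau D)$ then produces a point within $2\varepsilon$ of $\Sigma$. The modulus $\tau$ appears only under the logarithms.

## 4 Illustrative Examples

**Example 1 (Complementarity and sharpness)** Let $F=N_{\mathbb R^n_+}$. In the standard frame, $R_F(z)=(|z_i|)_i$. The functions $u_i(z,t)=\sqrt{z_i^2+2t}$ solve (5) and correspond to

$$\Phi_r(x)=(-r^2/x_i)_i,\qquad x>0 .$$

A direct computation with (4) gives $\sigma(\Phi_r,\Phi_s)=\sqrt n\,|r-s|$. So this is the flow of $F$, and (10) is the logarithmic barrier method. The constants in (i), (ii) and (6) are all attained.

No other approximation does much better. Let $G$ be maximal monotone with $\sigma(F,G)<\infty$. Suppose that its Cayley transform $U$ in the standard frame has a $(1/r)$-Lipschitz derivative. Test (4) with the points $(\tau e_i,0)$ and $(0,-\tau e_i)$ of $\mathrm{Gr}(F)$, where $e_i$ is the $i$-th coordinate vector and $\tau\to\infty$. This shows that $x\geqslant0\geqslant y$ on $\mathrm{Gr}(G)$, that is, $U_i(z)\geqslant|z_i|$. Hence

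$$2r\leqslant U_i(re_i)+U_i(-re_i)\leqslant2U_i(0)+r,$$

and so $\sigma(F,G)\geqslant\|U(0)\|\geqslant r\sqrt n/2$.

**Example 2 (Convex cones)** Let $K\subset\mathbb R^n$ be a closed, pointed convex cone with nonempty interior. Its canonical barrier $B$ is the convex solution of $\det D^2B=e^{2B}$ in $\operatorname{int}K$ that tends to $+\infty$ at the boundary. It is smooth and satisfies $B(\tau x)=B(x)-n\log\tau$ [8, 11].

The family $F_t=2t\nabla B$ solves (3), since the right-hand side equals $\nabla\log\det D^2B=2\nabla B$. To check continuity for $\sigma$, put $\alpha=-\langle\nabla B(x),x'\rangle$ and $\alpha'=-\langle\nabla B(x'),x\rangle$. Monotonicity of $\nabla B$ at $x$ and $\tau x'$ gives $\tau\alpha+\alpha'/\tau\geqslant2n$. With $\tau=r/s$ we obtain

$$-\big\langle x-x',\,r^2\nabla B(x)-s^2\nabla B(x')\big\rangle=nr^2+ns^2-r^2\alpha-s^2\alpha'\leqslant n(r-s)^2 .$$

Likewise, for $y'\in N_K(x')$,

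$$-\big\langle x-x',\,r^2\nabla B(x)-y'\big\rangle=nr^2+\langle x,y'\rangle+r^2\langle x',\nabla B(x)\rangle\leqslant nr^2 .$$

By Theorem 2, the smoothing of $N_K$ is $\Phi_r=r^2\nabla B$. In this case (6) gives back the self-concordance theorem of Hildebrand and Fox.

**Example 3 (Regular mappings that are not monotone)** Suppose that $F^{-1}$ is single-valued and $\kappa$-Lipschitz on $\mathbb R^n$, so that $F$ is strongly metrically regular with modulus $\kappa$. Let $f$ be affine with $\|Df\|\leqslant\ell$ and $\kappa\ell<1$. The classical stability theorem [5] gives $f+F$ the modulus $\kappa/(1-\kappa\ell)$. The iteration in its proof has an iteration bound of order $(1-\kappa\ell)^{-1}\log(1/\varepsilon)$.

Consider the linear change of coordinates $(x,y)\mapsto(\kappa y+x,\ \kappa y-x)$. It turns $\kappa^2\|y\|^2-\|x\|^2$ into $Q$, and so it turns $\mathrm{Gr}(F)$ into a maximal monotone graph. It turns $\mathrm{Gr}(-f)$ into $\mathrm{Gr}(-\hat f)$, where

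$$\hat f=(I+\kappa f)\circ(I-\kappa f)^{-1}$$

is affine and strongly monotone with $\mu=(1-\kappa\ell)/(1+\kappa\ell)$. By Corollary 2 and Remark 1, problem (1) can be solved with $O(\sqrt n)$ linear systems times a logarithmic factor. The quantity $(1-\kappa\ell)^{-1}$ now appears only in that logarithm.

The practical scope of (10) depends on the cost of evaluating $\Phi_r$. When $F$ is a product of low-dimensional blocks, as for friction laws or diode characteristics, Corollary 1 reduces (3) to one low-dimensional equation per block, which does not involve $f$. We do not know whether $\Phi_r$ can be evaluated in polynomial time from the resolvent of a general $F$.
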